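# Counting the modes created by a smooth approximation of the $L_0$-norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares with an $L_0$ penalty on $d$ coefficients has at most one strict local minimizer per model, hence at most $2^d$. The Smooth Information Criterion (SIC), used by Kioye et al. (2024) for variable selection in the Poisson log-normal (PLN) model, replaces this penalty by $\lambda\sum_j\beta_j^2/(\beta_j^2+\varepsilon^2)$ to ease optimization. We ask whether the smoothing can create more local minimizers than there are models. It can, beyond a sharp threshold. If $2\varepsilon\|X\|\le\sqrt\lambda$, each model carries at most one local minimizer, whatever the design $X$ and the response. If the constant 2 is lowered by any amount, there are nearly orthogonal designs with at least $\gamma^d$ local minimizers, for an absolute constant $\gamma>2$. Over designs with unit-norm columns, the largest $\varepsilon$ that guarantees one minimizer per model is asymptotic to $\frac98\sqrt{\lambda/d}$, and no fixed $\varepsilon$ prevents an exponential excess. The excess also occurs for the penalized variational criterion of the PLN model with a single covariate.

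## 1 Introduction

Variable selection by an information criterion is a combinatorial problem, since $d$ covariates give $2^d$ models to compare. A common remedy is to smooth the $L_0$-norm and to remove the smoothing gradually. This idea appears in image reconstruction (Blake and Zisserman, 1987) and in sparse recovery (Mohimani et al., 2009). In statistics it underlies the Smooth Information Criterion and the $\varepsilon$-telescoping algorithm of O'Neill and Burke (2023), whose penalty is the function of Geman and McClure (1987).

Kioye et al. (2024) combine this algorithm with variational inference for the PLN model (Chiquet et al., 2021), and they give two interpretations of the penalty. First, it is the negative logarithm of an improper prior, so that local minimizers of the criterion are posterior modes. Second, for an orthonormal design it defines a thresholding curve, which they observe to be multivalued when $\varepsilon$ is small. In that case the multiple modes have a simple meaning: each coefficient is either shrunk or retained, and each mode represents a model.

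In this paper, we ask whether that meaning survives for a general design. Does a model carry at most one mode? Or can the smoothed criterion have more local minimizers than the combinatorial criterion it replaces? We show that modes correspond to distinct models below an explicit value of $\varepsilon$, with no condition on rank, sparsity or signal strength. Immediately above this value, modes can outnumber models by an exponential factor.

Section 2 recalls the criterion and the known results on its relatives. The main results are stated in Section 3, and Section 4 transfers the lower bound to the PLN model. Section 5 discusses what remains open. All proofs are in Appendix A.

## 2 Variable selection with SIC

### 2.1 Optimization framework

For $y\in\mathbb R^n$, $X\in\mathbb R^{n\times d}$ and $\lambda,\varepsilon>0$, the criterion is

$$
F(\beta)=\|y-X\beta\|^2+\lambda\sum_{j=1}^d\phi_\varepsilon(\beta_j),\qquad \phi_\varepsilon(x)=\frac{x^2}{x^2+\varepsilon^2}. \tag{1}
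$$

An unpenalized intercept can be removed by centering. For matrices, $\|\cdot\|$ is the operator norm.

A *mode* is a local minimizer of $F$. It is *nondegenerate* if the Hessian there is positive definite. The *model* of $\beta$ is

$$
\mathcal S(\beta)=\{j:|\beta_j|>\varepsilon\}=\{j:\phi_\varepsilon(\beta_j)>1/2\}.
$$

Put $\beta=\varepsilon t$. Up to an additive constant, $F/(2\lambda)$ equals

$$
f(t)=\tfrac12t^\top Gt-c^\top t+\sum_{j=1}^d\Phi(t_j),\qquad \Phi(t)=\frac{t^2}{2(1+t^2)}, \tag{2}
$$

where $G=\varepsilon^2X^\top X/\lambda$ and $c=\varepsilon X^\top y/\lambda$. Every pair $(G,c)$ with $G$ positive definite comes from some $(X,y)$.

We write $\psi(t)=\Phi'(t)=t/(1+t^2)^2$. The curvature $\psi'$ attains its minimum $-1/4$ at $t=\pm1$. Hence $f$ is strictly convex when $G\succeq I/4$, which for a design of full column rank holds for all large $\varepsilon$.

### 2.2 Local minimizers of related criteria

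**The $L_0$ penalty and its exact relaxations.** Nikolova (2013) showed that the strict local minimizers of $L_0$-penalized least squares are the least-squares fits on sets of linearly independent columns. Their number is therefore at most

$$
\sum_{k=0}^{\operatorname{rank}X}\binom dk\le 2^d. \tag{3}
$$

Soubies et al. (2017) characterized continuous penalties that preserve the global minimizers and add no local ones. Those penalties are not differentiable at zero, so their results do not cover (1).

**Uniqueness under conditions on the design.** Zhang and Zhang (2012) and Loh and Wainwright (2017) give conditions under which a nonconvex criterion has a unique sparse local solution or a unique stationary point. These conditions require the curvature of the loss to dominate the concavity of the penalty in suitable directions. The telescoping algorithm leaves that regime as $\varepsilon$ decreases.

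**Smooth criteria.** McInerney (2026) develops SIC for generalized linear models, and Shaikh (2026) studies sequences of smooth surrogates for information criteria. To our knowledge, neither the bound (3) nor its failure has been established for a smooth approximation of the $L_0$-norm on general designs. The nearest analogue we know is that a Gaussian mixture can have more modes than components (Edelsbrunner et al., 2013; Améndola et al., 2020).

## 3 Modes of the SIC

### 3.1 One mode per model

For $g\ge0$, define

$$
D_g=3(\psi'')^2-(g+\psi')\psi'''.
$$

Consider a branch of the thresholding rule obtained by inverting $t\mapsto gt+\psi(t)$ where this map is increasing. The slope of that branch is a convex function exactly where $D_g\ge0$. The next lemma turns this scalar property into a statement about every design.

**Lemma 3.1 (Uniqueness criterion).** *Let $0<a\le\min(g,1/4)$. Assume that $\|G\|\le g$, that $G_{jj}\le a$ for all $j$, and that $D_g\ge0$ on $\{t:\psi'(t)\ge-a\}$. Then distinct modes have distinct models.*

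**Theorem 3.2 (One mode per model).** *Let $X$ and $y$ be arbitrary, and assume that*

$$
2\varepsilon\|X\|\le\sqrt\lambda. \tag{4}
$$

*Then distinct modes have distinct models, and the columns in the model of a mode are linearly independent. In particular, all modes are strict and their number obeys the bound (3).*

The theorem allows $d>n$ and exactly collinear columns. For an orthonormal design, equality in (4) is the value of $\varepsilon$ below which the thresholding curve of Kioye et al. (2024) becomes multivalued.

**Consequence for $\varepsilon$-telescoping.** When (4) is strict, $G_{jj}+\psi'(\pm1)<0$, so no mode has a coordinate equal to $\pm\varepsilon$. In this range, a continuous path of modes indexed by $\varepsilon$ keeps the same model. By Theorem 3.2 it cannot split into two paths of modes, although it may end.

### 3.2 Standardized covariates

Covariates are usually standardized before penalization. Let $\varepsilon_d$ be the supremum of the numbers $\bar\varepsilon$ with the following property: for every $\varepsilon\le\bar\varepsilon$, every design with $d$ unit-norm columns and every response, distinct modes have distinct models.

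**Theorem 3.3 (Threshold for standardized designs).** *For $d\ge2$,*

$$
\frac12\sqrt{\frac\lambda d}\le\varepsilon_d\le\frac98\sqrt{\frac{\lambda}{2\lfloor d/2\rfloor}},
\qquad\text{and}\qquad
\lim_{d\to\infty}\varepsilon_d\sqrt{\frac d\lambda}=\frac98 .
$$

For columns of squared norm $n$, unit noise variance and the BIC choice $\lambda=\log n$, the threshold is asymptotic to $\frac98\sqrt{\log n/(nd)}$. O'Neill and Burke (2023) end their sequence at $\varepsilon=10^{-5}$. This value satisfies the lower bound of the theorem whenever $nd\le2.5\times10^9\log n$. At usual sample sizes, the additional modes described next can therefore arise only at intermediate steps of the algorithm.

### 3.3 More modes than models

For $\delta\in(0,1)$, call a design *$\delta$-critical* if $\|4\varepsilon^2X^\top X/\lambda-I\|\le\delta$. For small $\delta$, such a design is nearly orthogonal and exceeds (4) by a factor of at most $\sqrt{1+\delta}$.

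**Theorem 3.4 (Excess of modes).** *There is an absolute constant $\gamma>2$ such that the following holds for all $\lambda,\varepsilon>0$ and $\delta\in(0,1)$.*

*(a) For every $K$ and all large $d$, there are a $\delta$-critical design and a response for which at least $(1-\delta)2^d$ models each carry at least $K$ nondegenerate modes.*

*(b) For all large $d$, there are a $\delta$-critical design and a response with at least $\gamma^d$ nondegenerate modes.*

*(c) There is $\gamma'>2$, depending only on $\varepsilon^2/\lambda$, such that for all large $d$ some design with linearly independent unit-norm columns and some response give at least $(\gamma')^d$ nondegenerate modes.*

Nondegenerate modes persist under small perturbations, so these counts hold on open sets of data.

Let $N_d(\kappa)$ be the largest number of strict modes over all $(X,y)$ with $d$ columns and $\varepsilon^2\|X\|^2\le\kappa\lambda$. Its growth rate jumps at $\kappa=1/4$.

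**Corollary 3.5 (Sharp transition).** *If $0<\kappa\le1/4$, then $N_d(\kappa)=2^d$ for all $d$. If $\kappa>1/4$, then $N_d(\kappa)\le(5^d+1)/2$ and*

$$
2<\gamma\le\lim_{d\to\infty}N_d(\kappa)^{1/d}\le5 .
$$

**Origin of the additional modes.** A cubic polynomial has at most one strict local minimizer (see Ahmadi and Zhang, 2022). Adding a single fourth power removes this limit. For example,

$$
4(w-s^2)^2+w(w-1)^2
$$

has three local minimizers, at $(s,w)=(\pm1,1)$ and $(0,-1/3)$. With more variables, any number can be reached.

In our construction, a bounded number of coordinates supplies the fourth power. The cubic terms come from large blocks of coordinates, each of which is either shrunk or retained. A block acts on the other coordinates only through its mean, and almost all of its configurations are nearly balanced. The blocks thus provide the nonlinearity while keeping their own factor 2 per coordinate.

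**Other smooth penalties.** The proof of (b) uses only that $\Phi$ is $C^4$ near a point $t_0$ with

$$
\Phi''(t_0)<0,\qquad \Phi'''(t_0)=0,\qquad \Phi''''(t_0)>0. \tag{5}
$$

Every penalty with such a point admits $\gamma^d$ modes, with $G$ arbitrarily close to $-\Phi''(t_0)I$. This includes the penalty $1-e^{-t^2/2}$ of Mohimani et al. (2009), for which $t_0=\sqrt3$.

## 4 Modes in the Poisson log-normal model

In a multivariate model, dependence between responses plays the role of correlation between covariates. Consider $p$ species and one centered and reduced covariate $x\in\mathbb R^n$. The latent means are $\mu_i=\alpha+x_i\beta$ with $\alpha,\beta\in\mathbb R^p$, and the precision matrix is $\Omega$. For counts $Y_{ij}$ and offsets $o_{ij}$, the evidence lower bound is, up to a constant,

$$
\begin{aligned}
J={}&\sum_{i,j}\Big[Y_{ij}(o_{ij}+m_{ij})-e^{o_{ij}+m_{ij}+s_{ij}^2/2}+\log s_{ij}\Big]\\
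&+\frac n2\log|\Omega|-\frac12\sum_i\Big[(m_i-\mu_i)^\top\Omega(m_i-\mu_i)+\sum_j\Omega_{jj}s_{ij}^2\Big].
\end{aligned}\tag{6}
$$

After maximization over the variational parameters $M=(m_{ij})$ and $S=(s_{ij})$, the criterion of Kioye et al. (2024) is

$$
J_{\rm pen}(\alpha,\beta,\Omega)=\sup_{M,S}J-\frac{\log n}2\sum_{j=1}^p\phi_\varepsilon(\beta_j).
$$

There are $2^p$ models. Call local maximizers *separated* if they lie in closed balls with disjoint projections on $\beta$, and each has a value strictly larger than all values on the boundary of its ball.

**Proposition 4.1.** *For every $\varepsilon>0$ and all large $p$, there is a data set with one covariate and a constant offset for which $J_{\rm pen}$ has at least $\gamma^p$ separated local maximizers.*

## 5 Discussion

In this article, we determined when the modes of the SIC can be read as distinct models. Condition (4) is sufficient for every design, and its constant is optimal both for uniqueness within a model and for the bound $2^d$. For standardized designs, the threshold for uniqueness is asymptotic to $\frac98\sqrt{\lambda/d}$.

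We have not determined the exact growth rate above the threshold. The proof gives $\gamma>2$ without a useful numerical value, and we do not know the smallest $d$ at which $2^d$ is exceeded. The examples are worst cases, and their modes may be shallow and close together. We do not show that telescoping visits them on typical data. Finally, Theorem 3.2 uses the quadratic form of the loss. Finding its counterpart for the criterion (6) is a natural next step.

## A Proofs and mathematical details

We work with the normalized criterion (2), for which the model of $t$ is $\{j:|t_j|>1\}$. Every mode satisfies

$$
Gt+\psi(t)=c,\qquad G+\operatorname{diag}\big(\psi'(t_j)\big)\succeq0, \tag{7}
$$

where scalar functions act coordinatewise.

### About the function $D_g$

With $u=t^2$,

$$
\psi'=\frac{1-3u}{(1+u)^3},\qquad \psi''=\frac{12t(u-1)}{(1+u)^4},\qquad \psi'''=\frac{12(10u-5u^2-1)}{(1+u)^5}.
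$$

Thus $\psi'$ is even, decreases strictly from $1$ to $-1/4$ on $[0,1]$, and increases strictly to $0$ on $[1,\infty)$. Substitution gives

$$
(1+u)^8D_0=12\,\{1+u(21u^2-37u+23)\}>0, \tag{8}
$$

$$
(1+u)^8D_{1/4}=15\,(u-1)^2(u^3+3u^2+19u+1), \tag{9}
$$

$$
(1+u)^8D_{81/64}=\tfrac{15}{16}\,(1-3u)(29+268u-26u^2-36u^3-27u^4). \tag{10}
$$

### Proof of Lemma 3.1

Put $h(t)=gt+\psi(t)$ and $B=gI-G\succeq0$. We compare modes through the variables $h(t_j)$, as in the duality of Toland (1978) for differences of convex functions.

Let $t$ and $\tilde t$ be modes with the same model. By (7), all their coordinates lie in $\{\psi'\ge-a\}$. This set is the union of three intervals $I_-\subset(-\infty,-1)$, $I_0\subset[-1,1]$ and $I_+\subset(1,\infty)$. Since $g\ge a$, we have $h'>0$ in the interior of each. Since $h(t)$ has the sign of $t$, the function $h$ is injective on $I_0$ and on $I_-\cup I_+$.

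Set $v=t-\tilde t$ and $z=h(t)-h(\tilde t)$. Let $H=\operatorname{diag}(h'(t_j))$ and $\tilde H=\operatorname{diag}(h'(\tilde t_j))$. Then (7) gives

$$
z=Bv,\qquad 0\preceq B\preceq H,\qquad 0\preceq B\preceq\tilde H .
$$

If $B_{jj}=0$, then row and column $j$ of $B$ vanish. Hence $z_j=0$, and $v_j=0$ by injectivity. After deleting these indices, $H$ and $\tilde H$ are positive definite.

The matrix $H^{-1/2}BH^{-1/2}$ has its eigenvalues in $[0,1]$, so it dominates its square. This gives $BH^{-1}B\preceq B$, and therefore $z^\top H^{-1}z\le z^\top v$. Averaging with the same inequality for $\tilde H$, we obtain

$$
\sum_j\left[\frac{z_j^2}{2}\left(\frac1{h'(t_j)}+\frac1{h'(\tilde t_j)}\right)-z_jv_j\right]\le0. \tag{11}
$$

A term with $v_j=0$ vanishes. We show that every other term is positive, which forces $v=0$.

*Case 1: $t_j$ and $\tilde t_j$ lie in the same interval.* Then $h'>0$ on the segment joining them. The inverse $\chi$ of $h$ on this segment satisfies $\chi'''\circ h=D_g/(h')^5\ge0$. The rational function $D_g$ has finitely many zeros, since $D_g(0)>0$. Hence $\chi'$ is strictly convex. The ratio $v_j/z_j$ is the mean of $\chi'$ between $h(\tilde t_j)$ and $h(t_j)$, so it is strictly smaller than the average of the two endpoint values. The term is therefore positive.

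*Case 2: $t_j>1$ and $\tilde t_j<-1$, up to exchanging the modes.* Then $\psi(t_j)>0>\psi(\tilde t_j)$, so $z_j>gv_j>0$. Also $h'<g$ at both points. The term exceeds $z_j^2/g-z_jv_j$, which is positive. ∎

### Proof of Theorem 3.2

Condition (4) says that $\|G\|\le1/4$. By (9), Lemma 3.1 applies with $a=g=1/4$.

If $\mathcal S$ is the model of a mode, then $\psi'(t_j)<0$ for $j\in\mathcal S$. By (7), $G_{\mathcal S\mathcal S}$ is positive definite, so the corresponding columns are independent. The bound (3) follows. A non-strict local minimizer is a limit of other local minimizers, so finiteness implies strictness. ∎

### Three auxiliary lemmas

From here to the end of the proof of Theorem 3.4, *minimizer* means nondegenerate local minimizer, and *quadratic* means a polynomial of degree at most 2. Limits of functions are in $C^2$ near the finitely many minimizers considered. We use three standard facts.

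**(P1)** Minimizers are preserved by smooth changes of variables. By the implicit function theorem, they persist under small $C^2$ perturbations and move continuously.

**(P2)** Let $R$ and $q$ be smooth. Any finite set of minimizers of $x\mapsto R(x,q(x))$ gives, for large $C$, as many minimizers of $R(x,w)+C\|w-q(x)\|^2$, with nearby values of $x$. To see this, substitute $w=q(x)+\xi/\sqrt C$. The limit is $R(x,q(x))+\|\xi\|^2$, and (P1) applies.

**(P3)** For a sum of functions of disjoint sets of variables, the numbers of minimizers multiply.

The first lemma uses the familiar device of lowering the degree of a polynomial by giving names to its monomials.

**Lemma A.1 (One fourth power suffices).** *Let $K\ge1$, and let $U$ be smooth near $m^*$ with $U'''(m^*)\neq0$. There are an integer $L$ and a quadratic $Q$ on $\mathbb R^{1+L}$ such that*

$$
s^4+\sum_{l=1}^LU(m_l)+Q(s,m) \tag{12}
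$$

*has $K$ minimizers with $s>0$ and $K$ with $s<0$. At these minimizers, all $m_l$ can be taken arbitrarily close to $m^*$.*

*Proof.* Call a function *good* if it has $K$ minimizers with $s>0$ and $K$ with $s<0$.

*Part 1.* Consider functions of the form $P(s,s^2,\dots,s^k,w)$, where $w$ is a vector of additional variables and $P(x_1,\dots,x_k,w)$ has degree at most 3. The polynomial $\prod_{i=1}^K(s^2-i^2)^2$ is good and has this form with $k=4K$.

Suppose that a good function has this form with $k+1$ in place of $k$. Replace its argument $s^{k+1}$ by a new variable $w'$, and add $C(w'-s^{k+1})^2$. By (P2), the result is good for large $C$. If $k\ge2$, then with $x_i=s^i$,

$$
(w'-s^{k+1})^2=w'^2-2w'x_1x_k+x_2x_k^2,
$$

which has degree 3. We can therefore descend to $k=2$. One more step adds $C(w'^2-2w's^2+s^4)$. Dividing by $C$ gives a good function $s^4+P(s,w)$ with $\deg P\le3$.

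*Part 2.* Cubes of linear forms span the cubic forms, so the cubic part of $P$ can be written as $\sum_l\ell_l(s,w)^3$ with real linear forms $\ell_l$. Use (P2) to replace each $\ell_l$ by a new variable $m_l$, which adds only quadratic terms. Then add a small multiple of $\sum_iw_i^3$, rescale the $w_i$, and include them among the $m_l$. We obtain a good function

$$
s^4+\sum_{l=1}^Lm_l^3+Q_0(s,m),\qquad Q_0\text{ quadratic}. \tag{13}
$$

*Part 3.* Let $T$ be the Taylor polynomial of degree 2 of $U$ at $m^*$. Let $\eta\to0$ with the sign that makes $\omega=\eta^3U'''(m^*)/6$ positive, and put

$$
Q(s,m)=-\sum_lT(m_l)+\omega\,Q_0\big(\omega^{-1/4}s,\ (m-m^*\mathbf 1)/\eta\big).
$$

In the variables $\omega^{-1/4}s$ and $(m-m^*\mathbf 1)/\eta$, the function (12) divided by $\omega$ tends to (13). We conclude by (P1). ∎

**Lemma A.2 (Replication).** *Let $W_0,W_1$ be smooth on open intervals, let $\theta_1=1$ and $\theta_0\in\{0,1\}$, and let $Q$ be a quadratic on $\mathbb R^{1+L}$. Fix finitely many minimizers of*

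$$
e(s,x^1,x^0)=s^4+\frac12\sum_{l=1}^L\big\{W_1(x^1_l)+W_0(x^0_l)\big\}+Q\Big(s,\frac{x^1+\theta_0x^0}2\Big)
$$

*at which all $W_1''(x_l^1)$ and $W_0''(x^0_l)$ are positive. For $\sigma\in\{0,1\}^{L\times N}$, define*

$$
E_\sigma(s,x)=s^4+\frac1N\sum_{l,i}W_{\sigma_{li}}(x_{li})+Q(s,m),\qquad m_l=\frac1N\sum_{i=1}^N\theta_{\sigma_{li}}x_{li}.
$$

*As $N\to\infty$, for a proportion $1-o(1)$ of the patterns $\sigma$, each fixed minimizer of $e$ gives a distinct minimizer of $E_\sigma$. Its coordinates differ from $s$ and $x_l^{\sigma_{li}}$ by $o(1)$, uniformly.*

*Proof.* Let $\pi_l=N^{-1}\sum_i\sigma_{li}$. By Chebyshev's inequality, a proportion $1-o(1)$ of the patterns satisfies $\max_l|\pi_l-1/2|\le N^{-1/4}$. Fix such a pattern.

Let $V$ be the subspace on which $x_{li}$ depends only on $l$ and $\sigma_{li}$. The restriction of $E_\sigma$ to $V$ is the function $e$ with the weights $(1/2,1/2)$ in block $l$ replaced by $(\pi_l,1-\pi_l)$. By (P1), this restriction has the required minimizers for large $N$.

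The function $E_\sigma$ is invariant under permutations within each class $\{i:\sigma_{li}=0\}$ or $\{i:\sigma_{li}=1\}$ of each block, and $V$ is the fixed subspace of these permutations. At a point of $V$, the gradient therefore lies in $V$, and the Hessian preserves $V$ and $V^\perp$. In particular, a critical point of the restriction is a critical point of $E_\sigma$.

A direction $\xi\in V^\perp$ changes neither $s$ nor $m$. The Hessian in this direction is $N^{-1}\sum W''_{\sigma_{li}}(x_{li})\xi_{li}^2$, which is positive for $\xi\ne0$. ∎

**Lemma A.3 (A fourth power from small columns).** *Let $k\ge2$ be even and let $\Lambda'>81/64$. There is a function $f_0$ of the form (2) on $\mathbb R^k$ whose matrix $G_0$ is positive definite, has constant diagonal and has trace less than $\Lambda'$, and which satisfies, as $\eta\to0$,*

$$
\eta^{-4}\Big\{f_0\big(\tau\mathbf 1+\eta sv+\eta^2(s^2w+\xi)\big)-f_0(\tau\mathbf 1)\Big\}\longrightarrow s^4+\tfrac12\xi^\top H\xi,\qquad (s,\xi)\in\mathbb R\times v^\perp. \tag{14}
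$$

*Here $0<\tau<1$, the entries of $v\neq0$ have equal moduli, $w\perp v$, and $H$ is positive definite on $v^\perp$.*

In the coordinates of (14), $s=v^\top(t-\tau\mathbf 1)/(\eta\|v\|^2)$ is an affine function of $t$.

*Proof.* Fix $\Lambda\in(81/64,\Lambda')$. By (10) and $\psi'''(1/\sqrt3)>0$, we have $D_\Lambda(1/\sqrt3)<0$. Choose $\tau$ slightly larger than $1/\sqrt3$, so that $D_\Lambda(\tau)<0$ and $\mu=-\psi'(\tau)>0$ satisfies $\Lambda+2k\mu<\Lambda'$.

Let $v_0$ have $k/2$ entries equal to $1$ and $k/2$ equal to $-1$. Let $G_0$ have eigenvalue $\Lambda$ on $\mathbf 1$, eigenvalue $\mu$ on $v_0$, and eigenvalue $2\mu$ on their orthogonal complement. Its diagonal is constant and its trace is less than $\Lambda'$. Choose the linear term of $f_0$ so that $\tau\mathbf 1$ is a critical point. The Hessian there is $H=G_0-\mu I$, which is positive semidefinite with kernel $\mathbb Rv_0$.

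Let $\zeta\perp v_0$. Since the cubes of the entries of $v_0$ sum to zero, Taylor's formula shows that $\eta^{-4}\{f_0(\tau\mathbf 1+\eta sv_0+\eta^2\zeta)-f_0(\tau\mathbf 1)\}$ tends to

$$
\tfrac12\zeta^\top H\zeta+\tfrac12\psi''(\tau)\,s^2\,\mathbf 1^\top\zeta+\tfrac k{24}\psi'''(\tau)\,s^4 .
$$

With $\zeta=\xi-\dfrac{\psi''(\tau)s^2}{2(\Lambda-\mu)}\mathbf 1$, this becomes

$$
\tfrac12\xi^\top H\xi-\frac{kD_\Lambda(\tau)}{24(\Lambda-\mu)}\,s^4 .
$$

The coefficient of $s^4$ is positive, and rescaling $s$ gives (14). ∎

### Proof of Theorem 3.3

For unit-norm columns, $G_{jj}=\varepsilon^2/\lambda$ and $\|G\|\le\operatorname{tr}G=d\varepsilon^2/\lambda$. The first lower bound follows from Theorem 3.2.

*Asymptotic lower bound.* Fix $0<g<81/64$. Since $D_g$ is affine in $g$, (8) and (10) give $D_g>0$ for $t^2\le1/3$. For $t^2\ge2$ we have $\psi'''<0$, so $D_g\ge D_0>0$. The set $\{D_g\le0\}$ is thus a compact subset of $\{\psi'<0\}$. For large $d$, it is disjoint from $\{\psi'\ge-g/d\}$. Lemma 3.1 then applies with $a=g/d$ whenever $\varepsilon^2/\lambda\le g/d$. Hence $\liminf d\varepsilon_d^2/\lambda\ge81/64$.

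*Upper bound.* Apply Lemma A.3 with $k=2\lfloor d/2\rfloor$, and subtract the quadratic $2\eta^4s^2$ from $f_0$. The new matrix is $G_0-4\eta^2vv^\top/\|v\|^4$. For small $\eta$ it is positive definite, with constant diagonal $a<\Lambda'/k$.

The limit (14) becomes $s^4-2s^2+\frac12\xi^\top H\xi$, which has two minimizers. They give two modes close to $\tau\mathbf 1$, both with the empty model. If $d$ is odd, add an independent coordinate with $G_{dd}=a$ and $c_d=0$.

This example has unit-norm columns when $\varepsilon^2=\lambda a$. Thus $\varepsilon_d^2\le\lambda\Lambda'/k$, and we let $\Lambda'$ decrease to $81/64$. ∎

### Proof of Theorem 3.4 (a) and (b)

*Part 1: a quartic polynomial.* Let $W(x)=x^4/4-x^2/2$ and $U(m)=m^2-2m^4-1/4$. Expanding both sides gives

$$
\tfrac12\{W(m+r)+W(m-r)\}=U(m)+\tfrac14(r^2+3m^2-1)^2. \tag{15}
$$

Take $L$ and $Q$ from Lemma A.1 with $m^*=1/5$. In Lemma A.2, take $W_0=W_1=W$ and $\theta_0=1$, and write $x^1=m+r$ and $x^0=m-r$.

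By (15), $e$ has $2K$ minimizers with $r_l=(1-3m_l^2)^{1/2}$. At these points, $x_l^1$ and $x^0_l$ are close to $(1+\sqrt{22})/5$ and $(1-\sqrt{22})/5$. Thus $x_l^1>1/\sqrt3$ and $x_l^0<-1/\sqrt3$, so that $W''>0$ at both. Lemma A.2 applies.

Here $E_\sigma$ does not depend on $\sigma$, and the pattern records the signs of the $x_{li}$ at the minimizer. Multiply $E_\sigma$ by $N$ and use $(4N)^{1/4}s$ as a coordinate. Add fewer than $L$ independent terms $W(x_j)$ to reach any prescribed large dimension $d$. Up to a constant, we obtain

$$
E(x)=\tfrac14\sum_{j=1}^dx_j^4+\tfrac12x^\top Ax-b^\top x. \tag{16}
$$

This polynomial has at least $K$ minimizers in each of a proportion $1-o(1)$ of the $2^d$ open orthants.

Taking $K=2$, fix one such polynomial in some dimension $d_0$, with $K_0>2^{d_0}$ minimizers. Fix $\gamma\in(2,K_0^{1/d_0})$. Sum $\lfloor d/d_0\rfloor$ copies of it in disjoint variables, and use $W$ for the remaining coordinates. By (P3), for all large $d$ some polynomial (16) has at least $\gamma^d$ minimizers.

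*Part 2: transfer to the criterion.* Let $t_0$ satisfy (5) and put $\nu=\Phi''''(t_0)/6$. For SIC, $t_0=1$, $\Phi''(t_0)=-1/4$ and $\nu=1/4$. Given (16), set

$$
G=-\Phi''(t_0)I+\nu\eta^2A,\qquad c=t_0G\mathbf 1+\Phi'(t_0)\mathbf 1+\nu\eta^3b .
$$

By Taylor's formula,

$$
\frac{f(t_0\mathbf 1+\eta x)-f(t_0\mathbf 1)}{\nu\eta^4}\longrightarrow E(x)\qquad\text{as }\eta\downarrow0.
$$

For small $\eta$, $G$ is positive definite, and by (P1) each minimizer of $E$ gives a nondegenerate mode. For SIC, $4G-I=\eta^2A$, so the design is $\delta$-critical for small $\eta$. The model of $\mathbf 1+\eta x$ is $\{j:x_j>0\}$, so orthants correspond to models. Both statements follow. ∎

### Proof of Theorem 3.4 (c)

Put $a=\varepsilon^2/\lambda$. Choose an even $k>2/a$ and take $f_0$ from Lemma A.3 with $\Lambda'=2$, so that the diagonal of $G_0$ is less than $a$. Let $K=2^{k+2}$. This time the blocks use the tail of $\Phi$, which requires only small columns.

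*Part 1: the blocks.* Let

$$
W_1(x)=4x^2-x^{-2}\quad(x>0),\qquad W_0(x)=x^2,\qquad\theta_0=0,\qquad U(m)=\tfrac12W_1(2m).
$$

Then $U''(1/2)=4$ and $U'''(1/2)=96$. Take $L$ and $Q$ from Lemma A.1 with $m^*=1/2$, in such a way that $0<U''(m_l)<5$ at the $2K$ minimizers. Positivity of the Hessian of (12) at one of them gives $\nabla_m^2Q\succ-5I$.

The function $e$ of Lemma A.2 is (12) at $m=x^1/2$, plus $\|x^0\|^2/2$, so that lemma applies. Fix $N$ so large that $E_\sigma$ has $2K$ minimizers for at least half of the patterns.

Let $\bar x_l=N^{-1}\sum_ix_{li}$, and define the quadratic

$$
\tilde Q(s,x)=\frac4N\|x\|^2+Q(s,\bar x).
$$

Since $\|\bar x\|^2\le\|x\|^2/N$, we have $\nabla^2_x\tilde Q\succeq(3/N)I$.

*Part 2: the criterion.* Put $\rho^2=N/(2\eta^4)$. For $t\in\mathbb R^k$ and $t'\in\mathbb R^{L\times N}$, define

$$
f(t,t')=f_0(t)+\sum_{l,i}\Phi(t'_{li})+\eta^4\tilde Q(s,t'/\rho),
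$$

where $s$ is the affine function of $t$ given after Lemma A.3. This function has the form (2), and its matrix $G$ tends to $G_0\oplus0$ as $\eta\to0$. For small $\eta$, its diagonal entries are therefore less than $a$.

The matrix $G$ is also positive definite for small $\eta$. Indeed, in the variables $(t/\eta,t'/\rho)$, the form $\eta^{-4}G$ is the sum of $(\eta^{-2}G_0)\oplus0$ and a fixed form that is positive definite on the second block.

Fix one of the patterns retained in Part 1. Substitute $t'_{li}=\rho x_{li}$ if $\sigma_{li}=1$, and $t'_{li}=x_{li}/\rho$ otherwise. Use the coordinates of (14) for $t$. We have

$$
\eta^{-4}\{\Phi(\rho x)-\tfrac12\}\to-\frac1{Nx^2}\quad(x>0),\qquad \eta^{-4}\Phi(x/\rho)\to\frac{x^2}N .
$$

It follows that $\eta^{-4}(f-\text{const})$ tends to $E_\sigma(s,x)+\frac12\xi^\top H\xi$. By (P1), for small $\eta$ each retained pattern gives $2K$ minimizers of $f$. Different patterns give different models, so $f$ has at least $K2^{LN}$ minimizers.

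*Part 3: exact standardization.* Write $t$ for all $k+LN$ coordinates, and put $b_j=(a-G_{jj})^{1/2}$. Add one coordinate $r$ and consider

$$
f(t)+\tfrac12\big\{b^\top t+\sqrt a\,(r-R)\big\}^2+\Phi(r).
$$

This function has the form (2), with a positive definite matrix whose diagonal entries all equal $a$. It therefore corresponds to linearly independent unit-norm columns. As $R\to\infty$, the function $r'\mapsto\Phi(R+r')$ tends to a constant. By (P1), all the minimizers found in Part 2 persist.

We have obtained at least $K2^{LN}=2^{d_0+1}$ minimizers in dimension $d_0=k+LN+1$. Take $\lfloor d/d_0\rfloor$ independent copies, and complete them with independent coordinates having $G_{jj}=a$ and $c_j=0$. By (P3), the statement holds for any $\gamma'\in(2,2^{1+1/d_0})$. ∎

### Proof of Corollary 3.5

If $0<g<1/4$, the function $gt+\psi(t)$ tends to $\pm\infty$ at $\pm\infty$ and decreases on some interval. It therefore crosses some level upwards at least twice, which gives two strict modes in dimension one. Taking $G=gI$ with $g\le\kappa$ gives $N_d(\kappa)\ge2^d$ for all $\kappa>0$. Theorem 3.2 gives equality for $\kappa\le1/4$.

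For the general upper bound, we combine Bézout's theorem with an index count, as Durfee et al. (1993) do for polynomials. Surround finitely many strict modes by disjoint closed balls, on whose boundaries $f$ exceeds its value at the center. After a small perturbation of $(G,c)$, each ball still contains a local minimizer. By Sard's theorem, we may thus assume that $G$ is positive definite and that the Hessian is invertible at every critical point.

The critical points are then nonsingular solutions of

$$
(1+t_j^2)^2\{(Gt)_j-c_j\}+t_j=0,\qquad j=1,\dots,d.
$$

These equations have degree 5, so there are at most $5^d$ critical points. The map $\nabla f$ is a bounded perturbation of $t\mapsto Gt$, so it has topological degree 1. Critical points with positive Hessian determinant therefore outnumber the others by exactly one. There are at most $(5^d+1)/2$ of them, and they include all the modes.

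Finally, block-diagonal designs give $N_{d+d'}(\kappa)\ge N_d(\kappa)N_{d'}(\kappa)$, so the limit exists by Fekete's lemma. For $\kappa>1/4$, it is at least $\gamma$ by Theorem 3.4(b) with $1+\delta\le4\kappa$. ∎

### Proof of Proposition 4.1

Take $(G,c)$ from Theorem 3.4(b) in dimension $p$. Put $q(t)=(t-G^{-1}c)^\top G(t-G^{-1}c)$ and $b=\varepsilon G^{-1}c$.

*Part 1: the Gaussian layer.* Let $n\ge p+2$ and $\lambda=\log n$, and take $x\perp\mathbf 1$ with $\|x\|^2=n$. Choose $R\in\mathbb R^{n\times p}$ with columns orthogonal to $\mathbf 1$ and $x$, such that

$$
R^\top R/n=V:=(n\varepsilon^2/\lambda)\,G^{-1}.
$$

Let $Z=xb^\top+R$, with rows $z_i^\top$, and define

$$
\ell(\alpha,\beta,\Omega)=\frac n2\log|\Omega|-\frac12\sum_i(z_i-\mu_i)^\top\Omega(z_i-\mu_i),\qquad \ell_{\rm pen}=\ell-\frac\lambda2\sum_j\phi_\varepsilon(\beta_j).
$$

For fixed $\beta$, the unique maximizer is $\alpha=0$ and $\Omega^{-1}=V+(\beta-b)(\beta-b)^\top$. At this maximizer, with $\beta=\varepsilon t$,

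$$
-\frac{\ell_{\rm pen}}\lambda=\text{const}+\frac n{2\lambda}\log\Big(1+\frac\lambda nq(t)\Big)+\sum_j\Phi(t_j).
$$

Up to constants, this tends to $f$ in $C^2$ on compact sets as $n\to\infty$. Fix $n$ large enough that $\ell_{\rm pen}$ has at least $\gamma^p$ strict local maximizers with distinct values of $\beta$. Small balls around them show that they are separated.

*Part 2: the counts.* Let $o_{ij}=\log T$ and $Y_{ij}=\lceil Te^{Z_{ij}}\rceil$, with $T\to\infty$. Put $\zeta_{ij}=o_{ij}+m_{ij}+s_{ij}^2/2-\log Y_{ij}$. The first line of (6) equals $C_T-\Delta_T$, where $C_T$ is free of the parameters and

$$
\Delta_T=\sum_{i,j}\Big[Y_{ij}\big(e^{\zeta_{ij}}-1-\zeta_{ij}\big)+\tfrac12\big\{Y_{ij}s_{ij}^2-1-\log(Y_{ij}s_{ij}^2)\big\}\Big]\ge0 .
$$

The function $\Delta_T$ vanishes at $\zeta_{ij}=0$, $s_{ij}^2=1/Y_{ij}$. For each constant $C$, the set $\{\Delta_T\le C\}$ shrinks to $(M,S)=(Z,0)$ as $T\to\infty$.

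The second line of (6) is continuous, is at most $\frac n2\log|\Omega|$, and equals $\ell$ at $(M,S)=(Z,0)$. For $(\alpha,\beta,\Omega)$ in a compact set, comparison with the zero of $\Delta_T$ shows that the supremum of $J$ can be restricted to $\{\Delta_T\le C\}$, with $C$ independent of large $T$. Hence $J_{\rm pen}$ is continuous there, and $J_{\rm pen}-C_T\to\ell_{\rm pen}$ uniformly on compact sets.

For large $T$, the maximum of $J_{\rm pen}$ over each ball of Part 1 is therefore strictly larger than its maximum over the boundary. Each ball contains one of the required local maximizers. ∎
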